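# Stable failure of the local reduction based SQP-type method on convex semi-infinite second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okuno and Fukushima proposed a local reduction based SQP-type method for semi-infinite second-order cone programs. Their global convergence theorem assumes that the accumulation points are regular. We show that this assumption cannot be removed, even for generic convex problems. For every cone dimension $m\ge2$, we construct an open set of strongly convex quadratic problems in $m+1$ variables, with constraints affine in the variables and polynomial in the index, on which the method converges two-step quadratically to a feasible non-optimal point. This happens from an open set of starting points, for all Hessian approximations with eigenvalues in a given compact positive interval, if the initial penalty parameter is at least 2. All iterates and the true optimum are regular. We also give a criterion for a second kind of failure, in complex Chebyshev approximation with real coefficients. It is met on an open set of real polynomial targets for polynomial approximation of any positive degree on the unit disk. The classical QP-based reduction method, with initial penalty parameter greater than 1, solves these approximation problems from every starting point.

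**Keywords.** semi-infinite programming; second-order cone constraints; local reduction method; failure of global convergence; complex Chebyshev approximation

## 1 Introduction

We consider the convex semi-infinite second-order cone program (SISOCP)

$$\begin{aligned}&\underset{x\in\mathbb R^n}{\text{Minimize}}&&f(x)\\&\text{subject to}&&g(x,t):=A(t)x-b(t)\in\mathcal K^m\quad\text{for all }t\in T.\end{aligned}\tag{1.1}$$

Here $f$ is smooth and convex, $T$ is a compact interval, $A$ and $b$ are real analytic, and $\mathcal K^m:=\{(v_1,\tilde v)\in\mathbb R\times\mathbb R^{m-1}\mid v_1\ge\|\tilde v\|\}$, with $\mathcal K^1:=\mathbb R_+$.

For $m=1$, local reduction is a classical approach to (1.1). It follows the local minimizers $t_j(x)$ of $g(x,\cdot)$ and applies sequential quadratic programming (SQP) to the constraints $g(x,t_j(x))\ge0$ [4, 6, 11]. The functions $t_j$ are smooth near *regular* points, where these minimizers are nondegenerate. Such assumptions are usually justified by their generic validity at solutions; see [5, 6].

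For finitely many second-order cone constraints, Kato and Fukushima [7] gave an SQP-type method with conic subproblems. Andreani et al. [1] later proved its global convergence under weak constraint qualifications. Okuno and Fukushima [8] applied this method to the reduced constraints $g(x,t_j(x))\in\mathcal K^m$. They proved that accumulation points are Karush–Kuhn–Tucker (KKT) points under several hypotheses, one of which is that these points are regular [8, Theorem 4.7]. Their later work [9] uses local reduction for scalar constraints, to accelerate a path following method. To our knowledge, it has not been decided whether the regularity hypothesis in [8] is needed.

One might hope to drop it for convex problems, or at least for generic convex problems with a regular solution. We show that this is impossible.

1. For each $m\ge2$, the method converges to a feasible non-KKT point on an open set of strongly convex quadratic problems (1.1) with polynomial $A,b$ and $n=m+1$ (Theorem 3.1). The starting points form an open set. The initial penalty parameter is at least 2, and the Hessian approximations are arbitrary within given positive eigenvalue bounds.

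2. In complex Chebyshev approximation with real coefficients, the method can converge to a non-optimal point at which two conjugate extremal points merge. We give a sufficient condition that is stable under real perturbations (Theorem 4.3), and realize it for polynomial approximation of every positive degree (Theorem 4.4). In an explicit one-parameter example with diagonal Hessian approximations, the error stays above the optimum by an arbitrarily large factor (Proposition 4.1).

3. The derivative of $t_j$ in the subproblem is responsible. Without it, under Slater's condition and the same eigenvalue bounds, an accumulation point of a bounded run is optimal whenever its lower-level problem has finitely many global minimizers (Theorem 5.1). The term containing this derivative vanishes for $m=1$, so the restriction $m\ge2$ is sharp.

The closest earlier result that we know is due to Diehl, Jarre and Vogelbusch [3]. They showed, for a finite nonconvex problem, that the curvature of the cone can shorten the steps of an SQP-type method and make its convergence only linear. Section 4 builds on this effect. There the problem is convex, but local reduction makes the curvature unbounded, and the limit itself is wrong. Our use of an invariant region to defeat a whole class of runs follows Wächter and Biegler [12], whose example concerns interior point methods for a nonconvex problem. The argument for Theorem 5.1 is of a type known for scalar constraints [2, 10], and we include it to locate the cause of the failures.

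Section 2 recalls the method. Sections 3 and 4 contain the two constructions, Section 5 gives the positive result, and Section 6 closes with some remarks.

We write $\Lambda(v):=v_1-\|\tilde v\|$. This function is concave and positively homogeneous, and it is smooth where $\tilde v\ne0$. The vectors $e_1,e_2$ are coordinate vectors, a subscript $t$ denotes a derivative, and $s_+:=\max(s,0)$.

## 2 The local reduction based SQP-type method

Put $\lambda(x,t):=\Lambda(g(x,t))$. The lower-level problem $P(x)$ is to minimize $\lambda(x,\cdot)$ over $T$. Let

$$\varphi(x):=-\min_{t\in T}\lambda(x,t),\qquad \Phi_\rho(x):=f(x)+\rho\varphi_+(x).$$

Let $T_\varepsilon(x)$ consist of the local minimizers of $P(x)$ whose value is within $\varepsilon$ of the minimum.

**Definition 2.1.** A local minimizer $t$ of $P(x)$ is *nondegenerate* if $\tilde g(x,t)\ne0$ (when $m\ge2$), and either $t$ is interior with $\lambda_{tt}>0$ or $t$ is an endpoint with $\lambda_t\ne0$. The point $x$ is *regular* if $T_\varepsilon(x)$ consists of finitely many nondegenerate minimizers.

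At a regular point, each $t_j\in T_\varepsilon(x)$ extends to a smooth function $t_j(\cdot)$, which is constant if $t_j$ is an endpoint. Linearizing $g(x,t_j(x))$ gives the subproblem

$$\begin{aligned}&\underset{d}{\text{Minimize}}&&\nabla f(x)^\top d+\tfrac12d^\top Bd\\&\text{subject to}&&g(x+d,t_j)+g_t(x,t_j)\,\nabla t_j(x)^\top d\in\mathcal K^m\quad(t_j\in T_\varepsilon(x)).\end{aligned}\tag{2.1}$$

**Algorithm 1** ([8])

**Step 0.** Take $x^0$, $\alpha,\beta\in(0,1)$ and $\delta,\varepsilon,\rho_{-1}>0$. Put $k:=0$.

**Step 1.** Solve (2.1) with $x=x^k$ and a positive definite $B=B_k$, obtaining $d^k$ and multipliers $\eta_j\in\mathcal K^m$. Stop if $d^k=0$.

**Step 2.** Put $\rho_k:=\rho_{k-1}$ if $\rho_{k-1}\ge\sum_j(\eta_j)_1$, and $\rho_k:=\sum_j(\eta_j)_1+\delta$ otherwise.

**Step 3.** Let $s_k$ be the largest $s\in\{1,\alpha,\alpha^2,\dots\}$ with
$$\Phi_{\rho_k}(x^k+sd^k)-\Phi_{\rho_k}(x^k)\le-s\beta(d^k)^\top B_kd^k.$$
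Put $x^{k+1}:=x^k+s_kd^k$, increase $k$, and go to Step 1.

If $x^k$ is regular and (2.1) has a KKT point, then

$$\nabla f(x^k)^\top d^k\le-(d^k)^\top B_kd^k+\rho_k\varphi_+(x^k),\tag{2.2}$$

and the line search terminates [8, Proposition 4.4 and (4.14)]. We call a run *well defined* if these two hypotheses hold at every iterate. Except in Proposition 4.1, we assume, as in [8], that for given $0<\gamma_1\le\gamma_2$,

$$\gamma_1I\preceq B_k\preceq\gamma_2I\quad\text{for all }k.\tag{2.3}$$

The matrices are otherwise arbitrary and may depend on the history of the run.

## 3 Failure on an open set of convex problems

Fix $m\ge2$ and $D\ge2$, and let $n=m+1$ and $T=[0,1]$. Let $\mathcal P$ be the set of problems (1.1) in which $f(x)=c^\top x+\frac12x^\top Mx$ with $M$ positive definite, and $A,b$ are polynomials of degree at most $D$. We identify a problem $p\in\mathcal P$ with its coefficients. Problems of this form are used in [8, Experiment 3].

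**Theorem 3.1.** *There is a nonempty open set $\mathcal O\subseteq\mathcal P$ such that every problem in $\mathcal O$ has a strictly feasible regular optimum, and also a feasible non-KKT point $x^*$ with the following property.*

*For any $\gamma_1,\gamma_2$ and any parameters with $\rho_{-1}\ge2$, there is an open set of starting points, containing strictly feasible points, from which every run satisfying (2.3) is well defined and infinite. Its directions and multipliers are bounded, and*

$$x^k\to x^*,\qquad\|x^{k+2}-x^*\|=O(\|x^k-x^*\|^2),\qquad d^{2k}\to0.$$

In particular, a stopping test based on $\|d^k\|$ reports success for every positive tolerance.

In the construction, an interior minimizer $t(x)$ approaches the endpoint $0$ while $g(x,0)$ approaches the vertex of the cone. Further progress would move $t(x)$ out of $T$. The original problem imposes no constraint there, but the reduced constraint continues to do so.

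### 3.1 Construction

Write $x=(y,a)\in\mathbb R^m\times\mathbb R$ and $e_\pm:=e_1\pm e_2$. For $v\in\mathbb R^m$ put $v_\perp:=(v_3,\dots,v_m)$, which is void when $m=2$. Define $p^0\in\mathcal P$ by

$$g^0(x,t):=y+\tfrac12te_+-ate_-+t^2e_1,\qquad c^0:=(e_1,\tfrac1{10}),$$

$$M^0:=c^0(c^0)^\top+I-\frac{\hat x\hat x^\top}{\|\hat x\|^2},\qquad\hat x:=(2e_1+e_2,-30).$$

Since $(c^0)^\top\hat x=-1$, the matrix $M^0$ is positive definite and $\hat x$ is the unconstrained minimizer of $f$.

By superadditivity of $\Lambda$, the function $\lambda(x,\cdot)$ is strictly increasing on any interval where $\Lambda(g_t)>0$. Both $g^0(\hat x,0)$ and $g^0_t(\hat x,t)$ are interior to $\mathcal K^m$, and $\tilde g^0(\hat x,0)\neq0$. Hence $\hat x$ is strictly feasible, and the only local minimizer of $P(\hat x)$ is the nondegenerate endpoint $0$. These properties persist near $p^0$. For such problems the optimum is therefore strictly feasible and regular, and it is the only KKT point.

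The set $\mathcal O$ will be a neighborhood of $p^0$. We shrink it finitely many times, independently of $\gamma_1,\gamma_2$ and the parameters of the algorithm. The threshold implicit in "for small $a$" may depend on these quantities.

We first normalize the coordinates. For $p^0$, the map $x\mapsto(g(x,0),\Lambda(g_t(x,0)))$ equals $(y,-2a)$ near the origin. For $p$ near $p^0$ it therefore has a zero $x^*$ near the origin, depending smoothly on $p$. This point is not the optimum. Take $y:=g(x,0)$ and a multiple $a$ of $x_n-x_n^*$ as new affine coordinates. Then $x^*=0$ and

$$g(x,t)=y+t\,h(x,t),\qquad\Lambda(h(0,0))=0,$$

where $h$ is affine in $x$. We choose the multiple so that the $a$-derivative of $\Lambda\circ h$ at the origin is $-2$ times its $t$-derivative $\vartheta$. Both the multiple and $\vartheta$ are smooth in $p$ and equal $1$ at $p^0$. Thus

$$\begin{aligned}\Lambda(h(x,t))&=\vartheta(t-2a)+O(\|y\|+a^2+t^2),\\ \Lambda(g_t(x,t))&=2\vartheta(t-a)+O(\|y\|+a^2+t^2).\end{aligned}\tag{3.1}$$

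Algorithm 1 is invariant under this change of coordinates, apart from a bounded change of $\gamma_1$ and $\gamma_2$. We shall show that it alternates between the sets

$$X_1:=\{x\mid a>0,\ \|y\|<3a^2,\ \tilde y\ne0,\ \lambda_t(x,0)>0\},\qquad X_2:=\{x\mid a>0,\ y=0\}.$$

### 3.2 The lower-level problem

**Lemma 3.2.** *Let $x=(a^2Y,a)$ with $\|Y\|\le3$ and $a>0$ small. Then $P(x)$ has exactly one local minimizer in $(0,1]$. It is nondegenerate and has the form*

$$t(x)=a+a^2\tau_1(a,Y),\tag{3.2}$$

*where $\tau_1$ is smooth in $(a,Y,p)$ up to $a=0$. For $p^0$ we have $\tau_1(0,Y)=-\frac12\|Y_\perp\|^2$.*

*If $x\in X_1$, then $T_\varepsilon(x)=\{0,t(x)\}$. If $x\in X_2$, then $T_\varepsilon(x)=\{t(x)\}$ and $0<\varphi(x)\le\frac32a^2$. In both cases $x$ is regular and $\varphi(x)=O(a^2)$.*

*Proof.* We have $\Lambda(g_t)>0$ on $[3a,1]$. For $t$ below a small constant this follows from (3.1). For the remaining $t$ it follows by continuity from $\Lambda(g^0_t(0,t))=2t$. So there is no local minimizer in $(3a,1]$.

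Let $0<t\le a/4$. Here $h$ and $g_t$ are close to $e_+/2$, and $g_{tt}$ is close to $2e_1$. Using (3.1), we obtain

$$\Lambda(g_t)<0,\qquad\|\tilde g_t\|^2-(g_t)_1^2\ge a,\qquad\|\tilde g\|\le a/6.$$

If $\tilde g(x,t)=0$, the right derivative of $\lambda(x,\cdot)$ is $\Lambda(g_t)<0$. Otherwise, at a stationary point we have $(g_t)_1=\tilde g^\top\tilde g_t/\|\tilde g\|$, and so

$$\lambda_{tt}=\nabla\Lambda(g)^\top g_{tt}-\frac{\|\tilde g_t\|^2-(g_t)_1^2}{\|\tilde g\|}\le3-6<0.$$

In neither case is $t$ a local minimizer.

For $\tau\in[1/5,4]$, put

$$L(a,Y,\tau):=a^{-2}\lambda(x,a\tau)=a^{-1}\Lambda\bigl(aY+\tau h(x,a\tau)\bigr).$$

The factor $\Lambda(\cdots)$ is smooth near $a=0$ and vanishes there. Hence $L$ is smooth up to $a=0$, jointly with $p$, and (3.1) gives

$$L(0,Y,\tau)=\nabla\Lambda(h(0,0))^\top Y+\vartheta(\tau^2-2\tau).$$

For small $a$, we thus have $L_{\tau\tau}>0$, and the unique minimizer is a smooth function equal to $1$ at $a=0$. This proves (3.2).

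For $p^0$, the identity $\Lambda(v)=e_-^\top v-\|v_\perp\|^2/(v_2+\|\tilde v\|)$ yields

$$L=e_-^\top Y+\tau^2-2\tau-a\|Y_\perp\|^2/\tau+O(a^2),$$

which gives the stated value of $\tau_1$.

Both $\lambda(x,0)$ and $\lambda(x,t(x))$ are $O(a^2)$. On $X_1$, the endpoint $0$ is a nondegenerate minimizer by definition. On $X_2$, it is not a minimizer, because $\lambda=t\Lambda(h)<0$ for small $t>0$. There $\varphi(x)=\vartheta a^2+O(a^3)$. The remaining assertions follow. □

### 3.3 Two consecutive iterations

**Lemma 3.3.** *Let $x\in X_1$ with $a$ small. Then the solution $d$ of (2.1) satisfies*

$$x+d=(0,a^+),\qquad\tfrac12a^2<a^+<6a^2,$$

*and the multipliers are unique and uniformly bounded. Given $\bar\rho$, the unit step is accepted for all $\rho\le\bar\rho$ if $a$ is small enough.*

*Proof.* Write $x=(a^2Y,a)$, $t=t(x)$ and $x+d=a^2\xi$, with $\xi=(Y',a')$. The constraint belonging to the endpoint is $Y'\in\mathcal K^m$. After division by $a^2$, the other constraint is $H(\xi)\in\mathcal K^m$, where

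$$H(\xi):=Y'+\frac ta\cdot\frac{h(a^2\xi,t)-g_t(x,t)}{a}+g_t(x,t)\,\frac{t+\nabla t(x)^\top d}{a^2}.$$

The difference $h(a^2\xi,t)-g_t(x,t)$ is smooth and vanishes at $a=0$. Differentiating (3.2), with $Y=y/a^2$, gives

$$\frac{t+\nabla t(x)^\top d}{a^2}=a'-\tau_1+(\nabla_Y\tau_1)^\top(Y+Y')+O(a),$$

where the remainder is affine in $\xi$ with coefficients $O(a)$. The coefficients of the affine map $H$ are therefore continuous in $(a,Y,p)$ up to $a=0$. At $a=0$ and $p=p^0$, this map is

$$H^0(\xi)=Y'-e_2+\tfrac12\bigl(a'-\tfrac12\|Y_\perp\|^2-Y_\perp^\top Y'_\perp\bigr)e_+.$$

At $\xi^0:=(0,1+\frac12\|Y_\perp\|^2)$ we have

$$H^0(\xi^0)=\tfrac12e_-,\qquad\nabla(\Lambda\circ H^0)(\xi^0)=\bigl(e_+-(0,0,Y_\perp),\ 1\bigr).$$

Apply the implicit function theorem, uniformly for $\|Y\|\le3$. It gives $\xi=(0,a')$ close to $\xi^0$ such that $H(\xi)$ is a nonzero boundary point of $\mathcal K^m$. In particular, $\frac12<a'<6$.

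We check the KKT conditions at this point. Complementarity requires $\eta_2=\mu\nabla\Lambda(H(\xi))$ with $\mu\ge0$, and stationarity reads

$$\nabla f(x)+Bd=(\eta_1,0)+\mu\nabla(\Lambda\circ H)(\xi).$$

Since $d=O(a)$, the left side is close to $c^0$. The equation therefore has a unique solution, which is close to

$$\mu=\tfrac1{10},\qquad\eta_1=\tfrac1{10}(9,-1,Y_\perp).$$

The latter vector is interior to $\mathcal K^m$, uniformly for $\|Y\|\le3$. Thus the KKT conditions hold, and we have found the unique solution of (2.1).

Finally, Lemma 3.2 gives $\varphi_+(x+d)=O(a^4)$. As $\partial f/\partial a$ is close to $1/10$, we have $\Phi_\rho(x+d)-\Phi_\rho(x)\le-a/20$ for small $a$. Since $d^\top Bd=O(a^2)$, the unit step is accepted. □

**Lemma 3.4.** *Let $x\in X_2$ with $a$ small. Then (2.1) has a KKT point, with uniformly bounded direction and multiplier. If $\rho\ge2$, the next iterate $(y^+,a^+)$ lies in $X_1$, and $a<a^+<a+30a^2$.*

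*Proof.* Write $d=(v,w)\in\mathbb R^m\times\mathbb R$. The single constraint has the form $G+Jd\in\mathcal K^m$ with $G=O(a)$. By (3.2), as $(a,p)\to(0,p^0)$ the map $J$ tends to

$$J^0d:=v+\tfrac12we_+.$$

Thus $J$ is uniformly surjective, and a KKT point exists. It satisfies

$$\nabla f(x)+Bd=J^\top\eta,\qquad\nabla f(x)^\top d+d^\top Bd=-\eta^\top G.\tag{3.3}$$

The first equation gives $\|\eta\|\le C(1+\gamma_2\|d\|)$. The second then bounds $d$, and hence $\eta$.

The kernel of $J^0$ is spanned by $(-e_+/2,1)$, whose inner product with $c^0$ is $-2/5$. Multiplying the first equation by a unit vector in $\ker J$, we obtain $\|d\|\ge1/(4\gamma_2)$. For small $a$ it follows that

$$\nabla f(x)^\top d<0,\qquad\Lambda(Jd/\|d\|)\ge-O(a).\tag{3.4}$$

Consider the limiting conditions $(c^0)^\top d\le0$ and $J^0d\in\mathcal K^m$. They imply $-w/2\le v_1\le-w/10$ and $v_2\le v_1$. If $w=0$, they force $v=0$. Hence each nonzero solution satisfies

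$$v_1<0,\qquad v_2<0,\qquad0<w<10\|v\|,\qquad(c^0)^\top d>-\|v\|.\tag{3.5}$$

These inequalities are strict and homogeneous. By (3.4) and compactness of the unit sphere, they also hold for the actual direction, with $\nabla f(x)$ in place of $c^0$. The closeness of $p$ to $p^0$ needed here does not depend on $\gamma_1,\gamma_2$.

Let $s$ be the accepted step size. The constraint at $t=0$ gives $\varphi(x+sd)\ge-s\Lambda(v)\ge s\|v\|$. By convexity of $f$ and Lemma 3.2,

$$0>\Phi_\rho(x+sd)-\Phi_\rho(x)\ge(\rho-1)s\|v\|-\tfrac32\rho a^2.$$

Since $\rho\ge2$, we get $\|y^+\|=s\|v\|<3a^2$. Then (3.5) gives $a<a^+<a+30a^2$ and $\tilde y^+\ne0$. Moreover, $\nabla\Lambda(v)^\top e_+=1-v_2/\|\tilde v\|>1$, and $h(x+sd,0)$ is close to $e_+/2$. Hence

$$\lambda_t(x+sd,0)=\nabla\Lambda(v)^\top h(x+sd,0)>0,$$

so $x+sd\in X_1$. □

*Proof of Theorem 3.1.* The multiplier bounds in the two lemmas do not depend on the penalty parameter. Step 2 therefore provides a bound $\bar\rho$ that is valid as long as the lemmas apply.

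Start in the open set $X_1\cap\{a<\bar a\}$ with $\bar a$ small. By induction, the iterates alternate between $X_1$ and $X_2$, and their last coordinates satisfy $0<a_{k+2}\le7a_k^2$. On both sets, $\|x-x^*\|$ is comparable to $a$. Also $d^{2k}=x^{2k+1}-x^{2k}$. This proves the convergence assertions, and $x^*$ is feasible because $\varphi(x^k)\to0$.

Finally, take $Y=2e_1-e_2$ and small $a>0$. Then $\lambda_t(x,0)$ is close to $1$, so $x\in X_1$. This point is strictly feasible, since $\lambda(x,0)=a^2$ and $a^{-2}\lambda(x,t(x))$ is close to $2$. □

## 4 Failure in complex Chebyshev approximation

The limit in Theorem 3.1 satisfies $g(x^*,0)=0$. We now show that the method can also fail away from the vertex, in the application that motivates [8].

Let $\phi_0,\dots,\phi_N$ be polynomials with real coefficients, let $T=[-\pi,\pi]$, and put

$$E(u,t):=\phi_0(e^{it})+\sum_{j=1}^Nu_j\phi_j(e^{it}),\qquad R:=|E|,\qquad F(u):=\max_{t\in T}R(u,t).$$

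Minimizing $F$ over $\mathbb R^N$ is the SISOCP

$$\underset{x=(r,u)}{\text{Minimize}}\ \ r\quad\text{subject to}\quad(r,\operatorname{Re}E(u,t),\operatorname{Im}E(u,t))\in\mathcal K^3\quad(t\in T).\tag{4.1}$$

Here $\lambda=r-R$. With $d=(\Delta r,v)$ and $E_j(u):=E(u,t_j(u))$, the constraints of (2.1) are

$$|E_j(u)+\nabla E_j(u)^\top v|\le r+\Delta r.\tag{4.2}$$

Since $E(u,-t)=\overline{E(u,t)}$, the indices $\pm t_j$ give the same inequality, and we list it only once.

### 4.1 An explicit example

Let $N=1$ and $0<c\le1/5$, and take

$$E(u,t)=e^{8it}\Bigl(u+\frac c5(u-1)(1-\cos t)-c(1-\cos t)^2\Bigr).\tag{4.3}$$

**Proposition 4.1.** *For (4.3), we have $\min F\le22c/5$. Let $1<u^0\le11$ and let $r^0$ be arbitrary. For any positive definite diagonal matrices $B_k$ and any step sizes in $(0,1]$, the run is well defined and $F(u^k)>1$ for all $k$.*

*Proof.* The first claim follows from $F(0)=22c/5$. For $1<u\le11$, the factor in parentheses is positive. Its only local maximizers are the nondegenerate points $\pm t(u)$ with $1-\cos t(u)=(u-1)/10$. Hence

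$$F=u+\frac{c(u-1)^2}{100}>1,\qquad0<F'\le1.04,\qquad(t')^2=\frac1{100\sin^2t}\ge\frac1{20(u-1)}.$$

The subproblem is strictly feasible, since $\Delta r$ is free. At its solution, the left side of (4.2) is at most $F$. Otherwise, replacing $v$ by $0$ would preserve feasibility and, $B_k$ being diagonal, decrease the objective. Since $E(u,t(u))=Fe^{8it(u)}$, this means

$$(F+F'v)^2+64F^2(t')^2v^2\le F^2.$$

Consequently

$$0\le-v\le\frac{2F'}{64F(t')^2}\le\tfrac23(u-1).$$

By induction, $1<u^{k+1}\le u^k$. □

The starting point $(10,10)$ and the matrix rule used in the experiments of [8] satisfy these hypotheses. That rule starts from $I$ and then corrects the eigenvalues of the matrix [8, (3.8)], whose row and column for $r$ vanish here.

### 4.2 A general criterion

Put $\kappa(u):=R_{tt}(u,0)$. Where $E(u,0)>0$, we have

$$\kappa(u)=\operatorname{Re}E_{tt}(u,0)+\frac{(\operatorname{Im}E_t(u,0))^2}{E(u,0)},$$

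so $\kappa$ is convex there. We consider a point $u^*$ at which two conjugate maximizers of $R$ merge at $t=0$. Write $F^*:=F(u^*)$.

**Assumption 4.2.**

(a) The global maximizers of $R(u^*,\cdot)$ in $[0,\pi]$ are $0=t_0<t_1<\dots<t_{N-1}<\pi$. Moreover, $E(u^*,0)>0$ and
$$R(u^*,t)=F^*-c_4t^4+O(t^6),\qquad\arg E(u^*,t)=\omega t+O(t^3),$$
with $c_4>0$ and $\omega\ne0$.

(b) The second derivative of $R(u^*,\cdot)^2$ is nonzero at each stationary point in $(0,\pi)$, and positive at $\pi$.

(c) The vectors $q_j:=\nabla_uR(u^*,t_j)$ form a basis of $\mathbb R^N$, and $\nabla\kappa(u^*)=\sum_jw_jq_j$ with all $w_j>0$.

(d) $\theta:=16c_4/(w_0F^*\omega^2)<1$.

For example, (4.3) satisfies this assumption with $u^*=1$ and $\theta=5/16$.

**Theorem 4.3.** *Suppose that Assumption 4.2 holds. Then $x^*:=(F^*,u^*)$ is feasible but not optimal for (4.1). For any $\gamma_1,\gamma_2$ and any parameters, there is a neighborhood $V$ of $x^*$ such that every run satisfying (2.3), with $x^0\in V$ and $\kappa(u^0)>0$, is well defined and converges R-linearly to $x^*$.*

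*After any sufficiently small real perturbation of the coefficients of the $\phi_j$, within a fixed degree bound, Assumption 4.2 holds at a nearby point.*

*Proof.* By (c), some $v$ satisfies $q_j^\top v=-1$ for all $j$. Then $F'(u^*;v)=-1$, so $x^*$ is not optimal. We also note that

$$(1,-q_0),\ \dots,\ (1,-q_{N-1}),\ (0,\nabla\kappa(u^*))\quad\text{form a basis of }\mathbb R^{N+1}.\tag{4.4}$$

Indeed, a vector $(r,v)$ orthogonal to all of them satisfies $r\sum_jw_j=0$, and hence vanishes.

*The reduced constraints.* Near $(u^*,0)$, symmetry gives $R=\hat R(u,t^2)$ and $\arg E=t\,\Omega(u,t^2)$ with analytic $\hat R$ and $\Omega$. We have $\hat R_\sigma(u,0)=\kappa(u)/2$ and $\hat R_{\sigma\sigma}(u^*,0)=-2c_4$. Thus $\hat R(u,\cdot)$ is strictly concave near $0$. Its maximizer $\sigma(u)$ is the product of $\kappa(u)$ and a smooth function with value $1/(4c_4)$ at $u^*$. Define

$$F_0(u):=\hat R(u,\sigma(u)),\qquad\chi(u):=\sigma(u)\,\Omega(u,\sigma(u))^2=S(u)\kappa(u).$$

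The functions $F_0,\chi,S$ are smooth on a full neighborhood of $u^*$, and $S(u^*)=\omega^2/(4c_4)$.

Suppose that $\kappa(u)>0$. The local maximizers of $R(u,\cdot)$ near $0$ are then $\pm\sqrt{\sigma(u)}$. They are nondegenerate, and $E_0=F_0e^{\pm i\sqrt\chi}$. By (b), all other local maximizers are smooth continuations of nondegenerate ones at $u^*$. Hence $x$ is regular. Put $F_j:=|E_j|$ for $1\le j<N$. Then $\nabla F_j(u^*)=q_j$ for $0\le j<N$.

Let $\mu_j$ denote the left side of (4.2), and $\nu_j$ its gradient in $v$. Introduce an additional variable $\zeta$ by

$$\nabla\chi^\top v=\chi\zeta.\tag{4.5}$$

For $\chi>0$, direct calculation gives

$$\mu_0=\sqrt{(F_0+\nabla F_0^\top v)^2+\tfrac14F_0^2\chi\zeta^2},\qquad\nu_0=\frac{(F_0+\nabla F_0^\top v)\nabla F_0+\frac14F_0^2\zeta\nabla\chi}{\mu_0}.$$

As functions of $(u,v,\zeta)$, these expressions are smooth across $\chi=0$.

*The search direction.* Consider (4.5) together with

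$$r+\Delta r=\mu_j\quad(0\le j<N),\tag{4.6}$$

$$(1,0)+Bd=\sum_{j=0}^{N-1}\xi_j(1,-\nu_j),\tag{4.7}$$

as a system for $(d,\xi,\zeta)$. At $x=x^*$ and $d=0$, we have $\nu_0=q_0+\zeta\nabla\kappa(u^*)/(w_0\theta)$. So for every $B$, the system has the solution

$$d=0,\qquad\xi_j=w_j\Big/\sum_iw_i,\qquad\zeta=-\theta.$$

At this solution, (4.5) and (4.6) have zero derivative in $(\xi,\zeta)$. Their derivative in $d$ is nonsingular by (4.4). The derivative of (4.7) in $(\xi,\zeta)$ is also nonsingular by (4.4).

Apply the implicit function theorem, uniformly over the compact set of matrices in (2.3). With $z:=x-x^*$, it gives a solution with

$$d=O(\|z\|),\qquad\zeta=-\theta+O(\|z\|),\qquad\xi_j>0.$$

Constraints coming from non-global maximizers at $u^*$ hold strictly. When $\kappa(u)>0$, we have therefore found a KKT point of (2.1), and hence its unique solution.

*An invariant region.* By (4.4), the forms $l_j(r,v):=r-q_j^\top v$ for $0\le j<N$, together with $l_N(r,v):=\nabla\chi(u^*)^\top v$, are coordinates on $\mathbb R^{N+1}$. Expanding (4.5) and (4.6), we find, up to errors $O(\|z\|^2)$,

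$$l_N(z+d)=(1-\theta)l_N(z),\qquad l_0(z+d)=\tfrac18F^*\theta^2l_N(z),\qquad l_j(z+d)=0\quad(0<j<N).$$

Choose $\epsilon_0>0$ with $\epsilon_0F^*\theta^2/8\le1-\theta$, and put $\|z\|_*:=\max\{|l_N(z)|,\ \epsilon_0\max_{j<N}|l_j(z)|\}$. On a small ball $V$ about $x^*$ in this norm,

$$\|z+sd\|_*\le(1-s\theta/2)\|z\|_*\qquad(0\le s\le1).\tag{4.8}$$

From $\chi=S\kappa$ and (4.5), we get $\nabla\kappa^\top v=\kappa\,(\zeta-\nabla S^\top v/S)$. In particular, $d\ne0$ when $\kappa(u)>0$. Convexity of $\kappa$ and (d) then give

$$\kappa(u+sv)\ge\kappa(u)\bigl(1-s\theta-O(\|z\|)\bigr)>0.$$

Thus no step size in $[0,1]$ leads out of $V\cap\{\kappa>0\}$.

*The step sizes.* Stationarity in $\Delta r$ gives $\sum_j(\eta_j)_1=1+(Bd)_1$, so $\rho_k$ is bounded. In the invariant region we have $\varphi=\max_jF_j-r$, and $F_j+\nabla F_j^\top v\le\mu_j=r+\Delta r$. Hence

$$\varphi_+(x+sd)\le(1-s)\varphi_+(x)+Cs^2\|d\|^2.$$

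Together with (2.2) and (2.3), this bounds $s_k$ away from zero. Linear convergence follows from (4.8).

*Perturbations.* By (4.4), the equations $r=R(u,0)$, $r=F_j(u)$ for $1\le j<N$, and $\kappa(u)=0$ have a nonsingular Jacobian at $x^*$. They therefore have a nearby solution for perturbed data. At that solution, strict concavity of $\hat R$ excludes further stationary points near $t=0$. All other requirements of Assumption 4.2 persist by continuity. □

### 4.3 Polynomial approximation on the unit disk

**Theorem 4.4.** *For every $\ell\ge1$, there are an integer $D$ and a nonempty open set of real polynomials $\phi_0$ of degree at most $D$ such that the problem*

$$\underset{u\in\mathbb R^{\ell+1}}{\text{Minimize}}\ \max_{|z|\le1}\Bigl|\phi_0(z)+\sum_{k=0}^{\ell}u_kz^k\Bigr|$$

*satisfies Assumption 4.2 at some point, and $R(u,\cdot)$ is nonconstant for every $u$.*

*Proof.* By the maximum principle, this is problem (4.1) with $N=\ell+1$. We construct one example with $u^*=0$. Given $0<t_1<\dots<t_\ell<\pi$ and an integer $\omega>3\ell+2$, define a real polynomial $\phi_0$ by

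$$\phi_0(e^{it})=e^{i\omega t}\bigl(1-4^{-\ell-2}Q(\cos t)^2\bigr),\qquad Q(s):=(1-s)\prod_{j=1}^\ell(s-\cos t_j).$$

The factor in parentheses is positive, and (a) holds with $F^*=1$ and $0<c_4\le1/64$. The zeros of $(Q^2)'=2QQ'$ are simple and lie in $(-1,1]$. This gives (b).

Put $z_j:=e^{it_j}$. Since $\partial R/\partial u_k=\cos((\omega-k)t)$ at $u=0$, we have

$$(q_j)_k=\operatorname{Re}z_j^{k-\omega},\qquad(\nabla\kappa(0))_k=-(\omega-k)^2.$$

It remains to choose the $t_j$ and $\omega$ so that (c) and (d) hold.

Start from $t_j^\circ:=(2j-1)\pi/(2\ell)$ and $z_j^\circ:=e^{it_j^\circ}$. Let $p$ be a real polynomial of degree at most $\ell$. Averaging $p(z)\sum_{k=0}^{2\ell-1}z^{-k}$ over the roots of $z^{2\ell}=-1$ gives

$$p(1)=\sum_{j=1}^\ell\operatorname{Re}\bigl(b_jp(z_j^\circ)\bigr),\qquad b_j:=\frac2{\ell(1-1/z_j^\circ)}.\tag{4.9}$$

Consider the real linear system for $a\in\mathbb C^\ell$,

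$$\sum_{j=1}^\ell\operatorname{Re}(a_jz_j^k)=-1-(1-k/\omega)^2\qquad(0\le k\le\ell).\tag{4.10}$$

It has full row rank, because a nonzero real polynomial of degree at most $\ell$ cannot vanish at the $2\ell$ points $z_j,\bar z_j$. By (4.9), it has a solution $a(\mathbf t,1/\omega)$ that is continuous near $(\mathbf t^\circ,0)$ and equals $-2b$ there. Choose continuous branches of $\arg a_j$ near this point.

Let $\omega$ be a large multiple of $4\ell$. The map

$$\mathbf t\mapsto\bigl(t_j^\circ-\omega^{-1}\arg a_j(\mathbf t,1/\omega)\bigr)_{j=1}^\ell$$

sends a small closed cube about $\mathbf t^\circ$ into itself, so Brouwer's theorem gives a fixed point. As $\omega t_j^\circ\in2\pi\mathbb Z$, this point satisfies $z_j^{-\omega}=a_j/|a_j|$. Then (4.10) says that

$$\nabla\kappa(0)=\sum_{j=0}^\ell w_jq_j,\qquad w_0=\omega^2,\quad w_j=\omega^2|a_j|>0\quad(j\ge1).$$

In particular, $\theta=16c_4/\omega^4<1$.

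Suppose that the $q_j$ were dependent for arbitrarily large such $\omega$. Take a unit vector $(p_k)$ orthogonal to them, and put $p(z):=\sum_kp_kz^k$. Then

$$p(1)=0,\qquad\operatorname{Re}(a_jp(z_j))=0,\qquad\sum_kp_k(\omega-k)^2=0.$$

The first and last equations give $p'(1)=O(1/\omega)$. In the limit we obtain $p\ne0$ with $p(1)=p'(1)=0$ and $\operatorname{Re}(b_jp(z_j^\circ))=0$ for all $j$.

The real polynomial $\hat p(z):=zp(z)/(z-1)$ has degree at most $\ell$. The cosine polynomial $\operatorname{Re}\hat p(e^{it})$ vanishes at the $\ell+1$ points $0,t_1^\circ,\dots,t_\ell^\circ$. Hence $\hat p=0$, a contradiction. This proves (c).

Finally, $\phi_0$ has at least two nonzero coefficients of degree greater than $\ell$, whereas a polynomial of constant modulus on the unit circle is a monomial. So $R(u,\cdot)$ is never constant. This property of the coefficients is open, as is Assumption 4.2 by Theorem 4.3. □

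## 5 Global convergence without regularity

We compare Algorithm 1 with two variants whose constraints do not involve $\nabla t_j$. They replace the constraints of (2.1) by

$$g(x+d,t_j)\in\mathcal K^m\qquad(t_j\in T_\varepsilon(x)),\tag{5.1}$$

or by

$$\lambda(x,t_j)+\nabla_x\lambda(x,t_j)^\top d\ge0\qquad(t_j\in T_\varepsilon(x)).\tag{5.2}$$

The second is the QP-based method of [8, Section 5]. Let $\xi_j$ denote $(\eta_j)_1$ for (5.1) and the scalar multiplier for (5.2). Step 2 uses $\sum_j\xi_j$.

**Theorem 5.1.** *Let (1.1) have a strictly feasible point. Let $\{x^k\}$ be a bounded sequence generated by either variant under (2.3), with each $T_\varepsilon(x^k)$ finite. Let $x^*$ be an accumulation point such that $P(x^*)$ has finitely many global minimizers. For (5.2) with $m\ge2$, assume also that $\tilde g\ne0$ at these minimizers and at the indices used in the subproblems. Then $x^*$ is optimal.*

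*Proof.* Let $\bar x$ be strictly feasible. By concavity of $\lambda(\cdot,t)$, the direction $\bar x-x^k$ is strictly feasible in either subproblem. So multipliers exist, and $\{d^k\}$ is bounded by (2.3). The KKT conditions give, for every $x$,

$$(\nabla f(x^k)+B_kd^k)^\top(x-x^k-d^k)\ge\sum_j\xi_j\lambda(x,t_j).\tag{5.3}$$

For (5.1) this uses $\eta^\top v\ge\eta_1\Lambda(v)$ for $\eta\in\mathcal K^m$, and for (5.2) it uses concavity. Taking $x=\bar x$ bounds $\sum_j\xi_j$, so $\rho_k$ is eventually a constant $\rho$. Taking $x=x^k$ gives (2.2).

Pass to a subsequence along which $(x^k,d^k,B_k)\to(x^*,d^*,B^*)$. Each global minimizer $t^*$ of $P(x^*)$ is strict, and is therefore a limit of points of $T_\varepsilon(x^k)$. Taking limits in the constraints, and using concavity for (5.1), we get

$$\lambda(x^*,t^*)+\lambda'(x^*,t^*;d^*)\ge0,$$

where the prime denotes the directional derivative in $x$. Danskin's theorem for a maximum of convex functions yields

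$$\varphi(x^*)+\varphi'(x^*;d^*)\le0.\tag{5.4}$$

The same inequality follows for $\varphi_+$. With (2.2), it gives $\Phi_\rho'(x^*;d^*)\le-(d^*)^\top B^*d^*$.

If $d^*\ne0$, the test in Step 3 holds strictly at $(x^*,d^*,B^*)$ for some power $s$ of $\alpha$. By continuity, $s_k\ge s$ eventually along the subsequence. Then $\Phi_\rho(x^k)$ decreases by a fixed amount infinitely often, contradicting boundedness. Hence $d^*=0$.

Now (5.4) shows that $x^*$ is feasible, and (5.3) gives $\nabla f(x^*)^\top(x-x^*)\ge0$ for all feasible $x$. □

For $m=1$, we have $g_t=0$ at interior minimizers and $\nabla t_j=0$ at endpoints, so Algorithm 1 coincides with variant (5.1). For generic polynomial data of degree $D>n$, no $x$ makes $g(x,\cdot)$ constant, since this would require $D$ affine equations in $n$ unknowns. Theorem 5.1 then applies at every accumulation point of a bounded run. Thus Theorem 3.1 does not extend to $m=1$.

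For approximation problems, boundedness need not be assumed.

**Corollary 5.2.** *In (4.1), let $\phi_1,\dots,\phi_N$ be linearly independent and let $R(u,\cdot)$ be nonconstant for every $u$, as in (4.3) and Theorem 4.4. Assume (2.3) and $\rho_{-1}>1$. From every starting point, each variant either stops at an optimum or generates a bounded sequence whose accumulation points are all optimal.*

*Proof.* The function $R(u,\cdot)^2$ is a nonconstant trigonometric polynomial. So it has finitely many local maximizers, and $E\ne0$ at each. If $d^k=0$, then $x^k$ is feasible, and it is optimal by (5.3).

Suppose that the run is infinite. Since $\Phi_1=\max(r,F)\ge0$ and $\rho_k$ is nondecreasing, the numbers

$$\frac{\Phi_{\rho_k}(x^k)}{\rho_k-1}=\frac{\Phi_1(x^k)}{\rho_k-1}+\varphi_+(x^k)$$

are nonincreasing. Thus $\varphi_+(x^k)$ is bounded. The direction $(\varphi_+(x^k),0)$ is feasible in the subproblem, so $d^k$ is bounded. Hence so are $\sum_j\xi_j=1+(B_kd^k)_1$ and $\rho_k$.

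It follows that $\Phi_1(x^k)$ is bounded. This bounds $F(u^k)$, hence $u^k$, and together with the bound on $\varphi_+$ it bounds $r^k$. Theorem 5.1 now applies. □

## 6 Concluding Remarks

The regularity of accumulation points assumed in [8, Theorem 4.7] cannot be replaced by convexity, Slater's condition, regularity of the iterates and of the optimum, and genericity of the data, even when all of these hold together. The experiments in [8] favored the conic subproblem over the QP-based one in speed. Theorem 4.4 and Corollary 5.2 show that the comparison can be reversed for global convergence.

Our results concern exact arithmetic and exact solution of the lower-level problems. Theorem 3.1 is stable among constraints affine in $x$, and Theorem 4.3 among data with real coefficients. We do not know whether, for $m\ge3$, the method can fail on a convex problem in a way that survives all smooth perturbations.
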